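\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Minimax sample sizes for identifying tail-dependent groups\\ at a fixed tolerance level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CLEF algorithm retains a group of variables when the conditional tail dependence coefficients of all its subgroups reach a tolerance level $\kappa$, the same for all group sizes. This level turns out to fix an exponent in the worst-case sample size. Among $d$ variables, suppose that every group of size at most $s$ that meets the criterion must be reported, and no group whose joint tail coefficient vanishes. The data are $n$ independent observations with unknown margins, and the bias is sufficiently small at the $k\le\kappa n/10$ largest values of each variable. For fixed $\kappa$ and large $d$, the minimax number of exceedances $k$ is of order $s^{1/\kappa}\log(ed/s)$. It is attained by CLEF combined with a minimum count. If $s\to\infty$ and $s=o(d)$, the leading constant is determined up to the factor $\zeta(1/\kappa)$, which is less than $1.0002$ for $\kappa=0.08$. Excluding also the groups that fail the criterion at level $\kappa-\eps$ multiplies the order by $\eps^{-2}$. Unless $\mathrm{P}=\mathrm{NP}$, the empirical criterion cannot be checked in polynomial time, even with an arbitrary fixed gap between two positive tolerance levels.

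\medskip\noindent
\emph{Keywords}: multivariate extremes; asymptotic dependence; minimax lower bounds; high dimension

\noindent
\emph{MSC}: 62G32, 62C20, 62H15
\end{abstract}

\section{Introduction}

Whoever monitors many rivers, assets or sensors would like to know which of them can be extreme together. Joint extremes of a large group are rarer than those of a small one. It is therefore natural to ask how large the groups are about which a given record can say anything reliable.

The DAMEX algorithm \cite{goix17} looks for such groups by estimating the mass of the exponent measure on the faces of the positive orthant. The CLEF algorithm of Chiapino and Sabourin \cite{cs} instead grows groups one variable at a time, as the Apriori algorithm \cite{apriori} does. It relies on a coefficient $\kappa_\alpha$: the limiting probability that every variable in a group $\alpha$ is large, given that at most one of them is not. Since this is a conditional probability, a single tolerance level $\kappa$ can serve for groups of all sizes. Chiapino, Sabourin and Segers \cite{css} turn the criterion into an asymptotic test of $\kappa_\alpha\ge\kappa$, and add two variants based on Peng-type and Hill-type estimators. Their limit theory keeps the dimension fixed.

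Several other methods are now available \cite{simpson,meyer}. The finite-sample results of Goix et al.\ \cite{goix15,goix17} are upper bounds on absolute estimation errors. Recovery guarantees exist for block models \cite{boulin} and for forest models \cite{mourahib}. Butsch and Fasen-Hartmann \cite{butsch} estimate the number of extremal directions when the dimension grows and the directions stay fixed. Drees and Huang \cite{drees} find the best rate for estimating the stable tail dependence function in fixed dimension. We know of no earlier lower bound that describes how the cost of the CLEF criterion depends on the size of the groups.

We prove three results, for a fixed $\kappa\in(0,1)$. The first two concern independent observations of $d$ variables with unknown margins, of which $k$ per margin lie in a tail region where the bias is small. First, consider the task of reporting all groups of size at most $s$ that meet the criterion at level $\kappa$, and none that fail it at level $\kappa-\eps$. For large $d$, the number of exceedances that is necessary and sufficient in the worst case is
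\[
  k\asymp\eps^{-2}\,s^{1/\kappa}\log(ed/s).
\]
Hence the size of the group, which the conditional coefficient removes from the tolerance level, returns in the sample size. For the level $\kappa=0.08$ used in \cite{css}, the exponent is $12.5$. The lower bound holds for every procedure, including the three variants in \cite{css}, and it persists if only the groups without any tail dependence have to be excluded. Second, for this last task and for $s\to\infty$ with $s=o(d)$, we locate the threshold for $k$ between $k^*/\zeta(1/\kappa)$ and $k^*$, where $\zeta$ is the Riemann zeta function and
\begin{equation}\label{eq:kstar}
  k^*=\frac{s^{1/\kappa}\log(d/s)}{\Gamma(1+1/\kappa)}.
\end{equation}
Third, unless $\mathrm P=\mathrm{NP}$, the exponential search through the subgroups of a given group has no polynomial-time substitute, even an approximate one.

The main step is a construction in which one group of size $s$ loses its tail dependence almost invisibly, while all groups of size at most $s$ that overlap it little still meet the criterion. To show that this group cannot be found, we adapt an argument from the study of all-or-nothing thresholds in group testing \cite{truong,nileswed,coja}.

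The problem is formulated in Section~\ref{sec:setting}. Sections~\ref{sec:rate} and~\ref{sec:constant} state the bounds on the number of exceedances, and Section~\ref{sec:construction} describes the distributions behind the lower bounds. Computation is the subject of Section~\ref{sec:comp}, and Section~\ref{sec:conclusion} discusses what remains open. All proofs are in Appendix~\ref{app:proofs}, and the algorithm is written out in Appendix~\ref{app:algo}.

\section{Tail dependence coefficients and the recovery problem}\label{sec:setting}

Let $X=(X_1,\dots,X_d)$ have distribution $F$ with continuous margins $F_j$, and put $U_j=1-F_j(X_j)$. A \emph{group} is a subset of $\{1,\dots,d\}$ with at least two elements. For a group $\alpha$ and $0<v\le1$, define
\[
  \rho_\alpha(v)=v^{-1}\PP[U_j\le v\text{ for all }j\in\alpha],\qquad
  \delta_\alpha(v)=v^{-1}\PP[U_j>v\text{ for at most one }j\in\alpha].
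\]
With $\rho_{\{j\}}(v)=1$ and $\alpha\setminus j=\alpha\setminus\{j\}$, we have
\begin{equation}\label{eq:delta}
  \delta_\alpha(v)=\sum_{j\in\alpha}\rho_{\alpha\setminus j}(v)-(|\alpha|-1)\rho_\alpha(v).
\end{equation}
If $(1/U_1,\dots,1/U_d)$ is regularly varying, these functions have limits $\rho_\alpha$ and $\delta_\alpha$ as $v\to0$. The group is \emph{tail-dependent} if its joint tail coefficient $\rho_\alpha$ is positive. The conditional tail dependence coefficient of \cite{cs,css} is $\kappa_\alpha=\rho_\alpha/\delta_\alpha$, with $0/0=0$.

\begin{condition}[Bias at most $b$ below level $t$]\label{cond}
The margins are continuous, the vector $(1/U_1,\dots,1/U_d)$ is regularly varying, and for all groups $\alpha$ and all $0<v\le t$,
\[
  |\rho_\alpha(v)-\rho_\alpha|\le b,\qquad|\delta_\alpha(v)-\delta_\alpha|\le b.
\]
\end{condition}

Let $\cF(t,b)$ be the class of distributions on $\mathbb R^d$ that satisfy Condition~\ref{cond}. We observe $n$ independent copies of $X$ and call $k=nt$ the \emph{number of exceedances}. It need not be an integer.

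For $2\le s\le d$, let $\cA_s$ be the collection of groups of size at most $s$, and put $H=s\log(ed/s)$. Then $|\cA_s|\le e^H$ and $\log(ed)\le H\le d$. Run on the true coefficients up to size $s$, CLEF at level $\kappa>0$ would retain
\[
  \MM_s(\kappa)=\{\alpha\in\cA_s:\kappa_\beta\ge\kappa\text{ for all groups }\beta\subset\alpha\}.
\]
As $\kappa\downarrow0$, this collection increases to $\MM_s(0):=\{\alpha\in\cA_s:\rho_\alpha>0\}$.

A coefficient may lie arbitrarily close to $\kappa$, so some slack must be allowed. Fix $\kappa\in(0,1)$ and let $0<\eps\le\kappa$. A \emph{procedure} is any function $\widehat\MM\subset\cA_s$ of the whole sample, possibly randomized. It is \emph{correct} when
\begin{equation}\label{eq:correct}
  \MM_s(\kappa)\subset\widehat\MM\subset\MM_s(\kappa-\eps).
\end{equation}
A method that returns maximal groups is identified with the collection of their subgroups in $\cA_s$. The weakest demand is $\eps=\kappa$, for which the reported groups only have to be tail-dependent.

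Throughout, we write
\[
  L=1/\kappa-1,\qquad a_u=\prod_{i=2}^u\frac{i}{i+L}\quad(u\ge1),\qquad
  \nu(\mathrm dp)=L(L+1)(1-p)^{L-1}\ud p\quad(0<p<1).
\]
The measure $\nu$ has mass $L+1$. By \eqref{eq:delta}, a group of size $u$ satisfies
\begin{equation}\label{eq:surplus}
  \rho_\alpha/\kappa-\delta_\alpha=(L+u)\rho_\alpha-\sum_{j\in\alpha}\rho_{\alpha\setminus j}.
\end{equation}

\begin{lemma}\label{lem:floor}
Every $\alpha\in\MM_s(\kappa)$ satisfies $\rho_\alpha\ge a_{|\alpha|}\ge a_s$. Moreover, $a_u=\int p^u\ud\nu$ and
\begin{equation}\label{eq:as}
  s^{-L}\le a_s\le\Gamma(L+2)s^{-L},
\end{equation}
the upper bound being an asymptotic equivalence as $s\to\infty$. For measurable $g\ge0$,
\begin{equation}\label{eq:integral}
  \int g(p^s)\ud\nu\le L(L+1)s^{-L}\int_0^\infty g(e^{-\lambda})\lambda^{L-1}\ud\lambda.
\end{equation}
\end{lemma}

\section{Number of exceedances: order of magnitude}\label{sec:rate}

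Given an integer $k'$, let $\widehat S_i$ be the set of variables for which observation $i$ is among the $k'$ largest. Put
\begin{equation}\label{eq:counts}
  N_\alpha=\#\{i:\alpha\subset\widehat S_i\},\qquad
  N'_\alpha=\#\{i:|\alpha\setminus\widehat S_i|\le1\},\qquad
  \widehat\kappa_\alpha=N_\alpha/N'_\alpha.
\end{equation}
By Lemma~\ref{lem:floor}, groups with very few joint exceedances need not be reported. We therefore add the minimum count of Apriori to the CLEF criterion. The procedure $\widehat\MM(\xi,\kappa',\phi)$ takes $k'=\lfloor(1-2\xi)k\rfloor$ and retains $\alpha\in\cA_s$ if every group $\beta\subset\alpha$ satisfies
\begin{equation}\label{eq:rule}
  \widehat\kappa_\beta\ge\kappa'\qquad\text{and}\qquad N_\beta\ge\phi ka_s.
\end{equation}

\begin{theorem}\label{thm:rate}
Let $0<\eps\le\kappa<1$, $2\le s\le d$ and $0<t\le\kappa/10$.
\begin{enumerate}
\item[(i)] There is an absolute constant $C$ such that, if $k\ge CH/(\eps^2a_s)$, then $\widehat\MM(\eps/200,\kappa-\eps/2,1/2)$ is correct with probability at least $1-1/d$ for every $F\in\cF(t,\eps a_s/200)$.
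\item[(ii)] There are constants $c>0$ and $d_0$, depending on $\kappa$ only, such that, if $d\ge d_0$ and $k\le cH/(\eps^2a_s)$, then for every procedure there is an $F\in\cF(t,0)$ under which it is correct with probability at most $1/10$.
\end{enumerate}
\end{theorem}

By \eqref{eq:as}, the ratio $H/a_s$ is of order $s^{1/\kappa}\log(ed/s)$. If the size of the groups is not restricted, as in the original algorithm, then $s=d$ and the required number of exceedances is of order $\eps^{-2}d^{1/\kappa}$.

In \cite{css}, the bias decays like a power of the level. A version of that assumption which is uniform over the groups leads to a rate for the total sample size.

\begin{corollary}\label{cor:n}
Let $\gamma>0$, $d\ge d_0$, $2\le s\le d$ and $0<\eps\le\kappa<1$. The smallest $n$ for which some procedure is correct with probability at least $1/2$ for all $F\in\bigcap_{0<v\le\kappa/10}\cF(v,v^\gamma)$ equals
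\[
  \eps^{-2-1/\gamma}\,s^{1/\kappa+(1/\kappa-1)/\gamma}\log(ed/s)
\]
up to factors depending only on $\kappa$ and $\gamma$.
\end{corollary}

For fixed $s$ and $d$, this is the familiar accuracy $\eps\asymp n^{-\gamma/(1+2\gamma)}$; compare \cite{drees}.

\section{Number of exceedances: leading constant}\label{sec:constant}

For $\eps=\kappa$, the two bounds can be brought much closer together. Recall $k^*$ from \eqref{eq:kstar}.

\begin{theorem}\label{thm:constant}
Fix $\eps=\kappa\in(0,1)$. Let $n,d,s,t,b$ vary along a sequence such that $t\le\kappa/10$, $s\to\infty$ and $s/d\to0$.
\begin{enumerate}
\item[(i)] If $\liminf k/k^*>1$ and $b=o(a_s)$, then for every sufficiently small fixed $\xi>0$, the probability that $\widehat\MM(\xi,0,\xi)$ is correct tends to one, uniformly over $\cF(t,b)$.
\item[(ii)] If $\limsup k/k^*<1/\zeta(1/\kappa)$, then
\[
  \sup_{\widehat\MM}\ \inf_{F\in\cF(t,0)}\PP_F[\widehat\MM\text{ is correct}]\to0.
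\]
\end{enumerate}
\end{theorem}

The procedure in (i) uses only the counts $N_\alpha$. Since $\zeta(12.5)<1.0002$, at $\kappa=0.08$ no method can improve on it by more than $0.02\%$ in this asymptotic worst-case sense.

\begin{remark}
The simulations in \cite{css} use $\kappa=0.08$, groups of up to eight variables and $k\le500$. At this level, $a_8\approx1.3\times10^{-4}$. The bound $\rho_\alpha\ge a_{|\alpha|}$ is attained, as we shall see next. A group of eight variables can thus meet the criterion and yet have an expected number of joint exceedances below $0.07$. The good results reported in \cite{css} concern models that are far from this worst case.
\end{remark}

\section{Hiding a group}\label{sec:construction}

We let a random set $S$ of variables share a single large value, as in the Tawn--Molchanov models of \cite{strokorb}. Let $Q_p$ be the law of the subset of $\{1,\dots,d\}$ that contains each index independently with probability $p$. Mixing $Q_p$ over $\nu$ produces a model with $\rho_\alpha=a_{|\alpha|}$, and hence with $\kappa_\alpha=\kappa$ for every group. We first create a little slack by adding an atom to $\nu$, and then suppress the joint exceedances of one group $\beta$ of size $s$.

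Let $\eta,\theta\in(0,1]$ and $t\le\kappa/10$. Let $\bar\nu$ be $\nu$ plus an atom of mass $\eta\theta s^{-L}$ at $p_0=\{1+L/(2s)\}^{-1}$. Write $M$ for the total mass of $\bar\nu$, and put $M_1=\int p\ud\bar\nu$ and $t_0=ts/(s-1)\le2t$. Then
\begin{equation}\label{eq:basic}
  M\le2/\kappa,\qquad M_1>1,\qquad Mt_0<1,\qquad
  \int p^s\ud\bar\nu\le2a_s,\qquad e^{-L/2}\le p_0^s\le\frac1{1+L/2}.
\end{equation}
We use two weight functions: $w(p)=\theta$ in the \emph{weak} case, and $w(p)=1/(1-p^s)$ with $\theta=1$ in the \emph{full} case. In both cases, $w(p)\le\theta/(1-p^s)$. For a set $I$ of size $r\le s$, define
\[
  f_I(p,S)=1+w(p)\bigl(p^s-p^{s-r}\un\{I\subset S\}\bigr).
\]
Then $f_\beta(p,\cdot)$ is a probability density with respect to $Q_p$. In the full case, it conditions $Q_p$ on the event $\beta\not\subset S$. For $I\subset\beta$, we have $f_I=\EE_{Q_p}[f_\beta\mid S\cap I]$.

Draw $R$ uniformly from $(0,1)$ and, independently, $p$ from $\bar\nu/M$. Given these, draw $S$ from $f_\beta(p,\cdot)Q_p$ if $R\le Mt_0$, and from $Q_p$ otherwise. Put $X_j=1/R$ for $j\in S$, and let the remaining $X_j$ be independent uniform variables on $(0,1)$. Denote the law of $X$ by $F^\beta$, and the law obtained with $w=0$ by $F^0$.

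\begin{proposition}\label{prop:model}
There are constants $c_1\in(0,1/4]$ and $c_2>0$, depending on $\kappa$ only, such that the following holds under $F^\beta$, with $\omega=c_1\eta$.
\begin{enumerate}
\item[(i)] The distribution belongs to $\cF(t,0)$ and to $\cF(\kappa/10,24\theta a_s)$.
\item[(ii)] Every $\alpha\in\cA_s$ with $|\alpha\cap\beta|\le\omega s$ has $\kappa_\alpha>\kappa$. All these groups thus belong to $\MM_s(\kappa)$.
\item[(iii)] In the full case, $\rho_\beta=0$. In the weak case with $\eta=L/(2L+4)$, we have $\kappa_\beta<\kappa-c_2\theta$.
\end{enumerate}
\end{proposition}

A correct procedure must therefore locate a fixed fraction of the elements of $\beta$. Fano's inequality would lose a factor of order $\omega$ at this point. To keep the constant, we bound the overlap between $\beta$ and a draw from its posterior distribution, using the planting argument of \cite{achlioptas}; see \cite{coja} for its use in group testing.

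Take $s$ disjoint blocks of $D=\lfloor d/s\rfloor$ variables, and let $\cB$ be the collection of the $D^s$ groups with one element in each block. For $|I|=r$ and $h>0$, put
\[
  \Psi_r(h)=\int\bigl(\EE_{Q_p}[f_I^{1+h}]-1\bigr)\ud\bar\nu.
\]

\begin{proposition}\label{prop:info}
Suppose that $\beta\notin\MM_s(\kappa-\eps)$ under $F^\beta$ for all $\beta\in\cB$. Let $h\in(0,1]$ and $\sigma\in(0,1/2)$ be such that
\begin{equation}\label{eq:infocond}
  nt_0\Psi_r(h)\le(1-2\sigma)hr\log D\qquad\text{for all }\omega s<r\le s.
\end{equation}
For any procedure, the probability $\pi$ of being correct under $F^\beta$, averaged over $\beta\in\cB$, satisfies
\[
  \pi^2\le D^{-\sigma/2}+2\sum_{r\ge1}\bigl(e\,\omega^{-1}D^{-\sigma h/2}\bigr)^r.
\]
\end{proposition}

For fixed $\omega$, $h$ and $\sigma$, this bound tends to zero as $D\to\infty$, uniformly in $s$. The zeta function enters through the following estimate.

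\begin{lemma}\label{lem:psi}
In the weak case, $\Psi_r(1)\le2\theta^2a_s$. In the full case, there is a constant $C_1$, depending on $\kappa$ only, such that for $0<h\le\min(1,L/2)$,
\[
  \Psi_r(h)\le hs^{-L}\Bigl[\frac rs\bigl\{\Gamma(L+2)\zeta(L+1)+C_1\eta\bigr\}+C_1h\Bigr].
\]
\end{lemma}

\begin{remark}
Theorems~\ref{thm:rate}(ii) and~\ref{thm:constant}(ii) remain true under the smoothness condition of \cite{css}. Replace $X_j=1/R$ by $W_j/R$, with independent $W_j$ uniform on $[1,1+\iota]$. The stable tail dependence function becomes a positive combination of functions $\EE[\max_{j\in S}x_jW_j/m_j]$ with constants $m_j>0$, so its $j$th partial derivative is continuous on $\{x_j>0\}$. For $1+\iota\le M_1$, the bias still vanishes below level $t$. For small $\iota$, the strict inequalities in Proposition~\ref{prop:model}(ii)--(iii) persist by continuity, and $\rho_\beta$ is still zero in the full case. The proof of Proposition~\ref{prop:info} is unaffected.
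\end{remark}

\section{Computational cost}\label{sec:comp}

CLEF examines all subgroups of a group before retaining it. When $\kappa'=0$, this is unnecessary, as $N_\alpha$ is monotone in $\alpha$. The conditional coefficient behaves differently. Its input is the binary matrix with rows $\widehat S_i$, and every binary matrix with equal column sums arises from some data set.

\begin{theorem}\label{thm:np}
Fix $0<\kappa_0<\kappa<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given a binary matrix with equal column sums, distinguishes between the following cases:
\begin{enumerate}
\item[(a)] $\widehat\kappa_\alpha\ge\kappa$ for all groups $\alpha$, so that CLEF at level $\kappa$ returns $\{1,\dots,d\}$;
\item[(b)] $\widehat\kappa_\alpha<\kappa_0$ for some group $\alpha$, so that CLEF at level $\kappa_0$ does not return it.
\end{enumerate}
\end{theorem}

The proof is a reduction from the unique coverage problem, whose hardness we take from Guruswami and Lee \cite{guruswami}. A different problem about tail dependence, the realizability of a matrix of pairwise coefficients, is shown to be NP-complete in \cite{janssen}.

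\section{Conclusion}\label{sec:conclusion}

With $k$ exceedances and a fixed tolerance level $\kappa$, the largest group size that can be handled in the worst case is of order $k^\kappa$, up to a logarithmic factor in the dimension. Better stopping criteria cannot change this exponent. Improvements have to come from further assumptions, such as the structural ones in \cite{boulin,mourahib}. We have assumed no sparsity: $s$ limits the groups that are asked about, not the groups that are tail-dependent.

We have not closed the gap $\zeta(1/\kappa)$ in Theorem~\ref{thm:constant}. It is negligible for small $\kappa$, but it diverges as $\kappa\to1$. The margins of $F^\beta$ depend slightly on $\beta$, so our lower bounds are proved for unknown margins only, which is the setting of \cite{css}. Finally, the upper bounds take the level $t$ as given, and we have not studied how to choose it from the data.

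\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
Let $\alpha\in\MM_s(\kappa)$ have size $u$. Then \eqref{eq:surplus} is nonnegative, and by induction $\rho_{\alpha\setminus j}\ge a_{u-1}$ for all $j\in\alpha$. Hence $\rho_\alpha\ge ua_{u-1}/(u+L)=a_u$. The beta integral gives
\[
  \int p^u\ud\nu=\frac{\Gamma(L+2)\Gamma(u+1)}{\Gamma(u+L+1)}=a_u,
\]
and Stirling's formula gives the asymptotic equivalence. Also, $1/a_s\le\exp(L\sum_{i=2}^s1/i)\le s^L$.

For $y>0$, we have $(1-e^{-y})^{L-1}e^{-y}\le y^{L-1}$. This follows from $1-e^{-y}\le y$ if $L\ge1$, and from $1-e^{-y}\ge ye^{-y}$ if $L<1$. The substitution $p=e^{-\lambda/s}$ now yields \eqref{eq:integral}. Taking $g(q)=q$ gives the upper bound in \eqref{eq:as}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
We use Bernstein's inequality \cite{blm} in the following form. If $B$ is binomial with mean $\lambda$, then each of $B-\lambda$ and $\lambda-B$ exceeds $\sqrt{2\lambda y}+y$ with probability at most $e^{-y}$.

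\emph{Step 1: ranks.} Let $0<\xi\le1/8$ and $\xi k\ge1$, so that $(1-3\xi)k\le k'\le(1-2\xi)k$. Put $t_-=(1-4\xi)t$, and let $\mathcal E$ be the event that
\[
  \#\{i:U_{i,j}\le t_-\}\le k'\le\#\{i:U_{i,j}\le t\}\qquad\text{for all }j.
\]
Bernstein's inequality with $y=\xi^2k/4$ gives
\begin{equation}\label{eq:ranks}
  \PP[\mathcal E^c]\le2d\exp(-\xi^2k/4).
\end{equation}
On $\mathcal E$, we have $\{j:U_{i,j}\le t_-\}\subset\widehat S_i\subset\{j:U_{i,j}\le t\}$ for all $i$. Hence $N_\alpha$ lies between two binomial variables with means $(1-4\xi)k\rho_\alpha(t_-)$ and $k\rho_\alpha(t)$. The same holds for $N'_\alpha$, with $\delta_\alpha$ in place of $\rho_\alpha$.

\emph{Step 2: counts.} Let $\xi=\eps/200$ and $C=8\cdot200^2$, so that $\xi^2ka_s\ge8H$. For $y=3H$,
\[
  \sqrt{2\lambda y}+y\le\xi\lambda+2y/\xi\le\xi\lambda+\xi ka_s.
\]
Apply the relevant one-sided bound to each of the four binomial variables attached to each $\alpha\in\cA_s$. Together with \eqref{eq:ranks}, the probability of a failure is at most $(2d+4)e^{-2H}\le1/d$. If there is none, then, as the bias is at most $\xi a_s$,
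\[
  |N_\alpha/k-\rho_\alpha|\le5\xi(\rho_\alpha+a_s),\qquad
  |N'_\alpha/k-\delta_\alpha|\le5\xi(\delta_\alpha+a_s),\qquad\alpha\in\cA_s.
\]

\emph{Step 3: correctness.} If $\rho_\alpha\ge a_s/4$, then both relative errors are at most $25\xi$, whence $|\widehat\kappa_\alpha-\kappa_\alpha|\le50\xi/(1-25\xi)<\eps/2$. A group $\alpha\in\MM_s(\kappa)$ has $\rho_\alpha\ge a_s$ by Lemma~\ref{lem:floor}, so it satisfies both inequalities in \eqref{eq:rule}. Conversely, suppose that $\alpha$ satisfies them. From $N_\alpha\ge ka_s/2$ we get $\rho_\alpha\ge a_s/4>0$, and then $\kappa_\alpha>\kappa-\eps$. Applying these facts to all subgroups gives \eqref{eq:correct}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}(i)]
By Lemma~\ref{lem:floor}, $k^*\sim H/a_s$. Hence eventually $ka_s\ge AH$ for some fixed $A>1$. Let $\xi\le1/8$ be so small that $A'=1-6\xi-\xi\log(1/\xi)$ exceeds $1/A$. As $a_s\to0$ and $d\le e^H$, the bound \eqref{eq:ranks} tends to zero. We may thus work with the binomial variables of Step~1 above.

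If $\alpha\in\MM_s(\kappa)$, the lower variable $B$ eventually has mean $\lambda\ge(1-5\xi)ka_s$, and
\[
  \PP[B\le\xi ka_s]\le\xi^{-\xi ka_s}\EE[\xi^B]\le\xi^{-\xi ka_s}e^{-(1-\xi)\lambda}\le e^{-A'ka_s}.
\]
If $\rho_\alpha=0$, the upper variable $B$ has mean at most $kb$. Since $b=o(a_s)$, Chernoff's bound eventually gives
\[
  \PP[B\ge\xi ka_s]\le\{eb/(\xi a_s)\}^{\xi ka_s}\le e^{-ka_s}.
\]
The sum of these probabilities over $\cA_s$ is at most $e^{(1-AA')H}$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
For a nonempty set $\alpha$, write $u=|\alpha|$ and $r=|\alpha\cap\beta|$. Put $g_r(p)=w(p)(p^{s-r}-p^s)$, which increases with $r$, and
\[
  m_\alpha=\int\EE_{Q_p}[f_\beta\un\{\alpha\subset S\}]\ud\bar\nu=\int p^u(1-g_r)\ud\bar\nu.
\]
Thus $m_j:=m_{\{j\}}$ equals $M_1$ for $j\notin\beta$ and $M_1-\tau$ for $j\in\beta$, where $\tau=\int pg_1\ud\bar\nu$. Since $g_1\le p^{s-1}/(1+p+\dots+p^{s-1})\le1/s$, we have $t_0m_j\ge tM_1>t$ for all $j$.

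\emph{Part (i).} For $x\ge1/(Mt_0)$, we have $\PP[X_j>x]=m_j/(Mx)$. So for $v\le t$, the event $U_j\le v$ occurs precisely when $j\in S$ and $R\le Mv/m_j$. Consequently, if $vx_j\le t$ for all $j\in\alpha$,
\[
  v^{-1}\PP[U_j\le vx_j\text{ for all }j\in\alpha]=m_\alpha\min_{j\in\alpha}(x_j/m_j).
\]
This proves regular variation and shows that
\begin{equation}\label{eq:rhom}
  \rho_\alpha(v)=\rho_\alpha=m_\alpha\big/\max_{j\in\alpha}m_j,\qquad0<v\le t.
\end{equation}
By \eqref{eq:delta}, it follows that $F^\beta\in\cF(t,0)$.

Now let $t\le v\le\kappa/10$. The total variation distance between $F^\beta$ and $F^0$ is at most
\[
  t_0\int w\,p^s(1-p^s)\ud\bar\nu\le4t\theta a_s=:z.
\]
In particular, their marginal distribution functions differ by at most $z$. The event defining $\rho_\alpha(v)$ for $F^\beta$ therefore lies between the corresponding events for $F^0$ at the levels $(v-z)_+$ and $v+z\le\kappa/2$. Under $F^0$, the probability of such an event is proportional to the level as long as the level is below $M_1/M$, which exceeds $\kappa/2$. The constant of proportionality $\rho^0_\alpha$ is at most $2$. Hence $|\rho_\alpha(v)-\rho^0_\alpha|\le3z/v\le12\theta a_s$. Using this at $v$ and at $t$ gives $|\rho_\alpha(v)-\rho_\alpha|\le24\theta a_s$. The same argument applies to $\delta_\alpha$, since $\delta^0_\alpha\le2$.

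\emph{Part (ii).} Let $2\le u\le s$ and $y=(1-p)/p$. Since $g_r-g_{r-1}=wp^{s-r}(1-p)$,
\begin{align}
  \Sigma_\alpha&:=(L+u)m_\alpha-\sum_{j\in\alpha}m_{\alpha\setminus j}\nonumber\\
  &\phantom{:}=\int p^u(L-uy)\ud\bar\nu-\int p^u\bigl\{(L-uy)g_r+ry\,wp^{s-r}\bigr\}\ud\bar\nu.\label{eq:Sigma}
\end{align}
The contribution of $\nu$ to the first integral is $(L+u)a_u-ua_{u-1}=0$. At the atom, $y=L/(2s)$. By \eqref{eq:basic},
\begin{equation}\label{eq:gain}
  \tfrac12Le^{-L/2}\eta\theta s^{-L}\le\int p^u(L-uy)\ud\bar\nu\le L\eta\theta s^{-L}.
\end{equation}
The inequality of arithmetic and geometric means gives $1+p+\dots+p^{s-1}\ge sp^{s/2}$. For $r\le\omega s\le s/4$, we deduce that
\[
  g_r\le rwp^{s-r}(1-p)\le\theta(r/s)p^{s/2-r}\le\theta\omega p^{s/4}.
\]
By \eqref{eq:integral}, $\int p^{s/4}\ud\bar\nu\le C_2s^{-L}$ with $C_2=4^L\Gamma(L+2)+1$. The second integral in \eqref{eq:Sigma} is therefore at most $(L+1)C_2\theta\omega s^{-L}$. If $r\ge1$, then also $\tau\le\int g_r\ud\bar\nu\le C_2\theta\omega s^{-L}$. Choose $c_1\le1/4$ with $(L+2)C_2c_1<\frac12Le^{-L/2}$. Then $\Sigma_\alpha>0$, and even $\Sigma_\alpha>\tau$ if $r\ge1$.

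It remains to account for the denominators in \eqref{eq:rhom}. If $|\alpha\setminus\beta|\ne1$, they are the same for $\alpha$ and for all $\alpha\setminus j$, so that \eqref{eq:surplus} is a positive multiple of $\Sigma_\alpha$. If $\alpha\setminus\beta=\{j\}$, then $r\ge1$ and only $\alpha\setminus j$ has the denominator $M_1-\tau$. As $m_{\alpha\setminus j}\le M_1-\tau$,
\[
  M_1(\rho_\alpha/\kappa-\delta_\alpha)=\Sigma_\alpha-\frac{\tau\,m_{\alpha\setminus j}}{M_1-\tau}\ge\Sigma_\alpha-\tau>0.
\]
In both cases, $\kappa_\alpha>\kappa$. The condition $|\alpha\cap\beta|\le\omega s$ is inherited by subgroups, so $\alpha\in\MM_s(\kappa)$.

\emph{Part (iii).} In the full case, $g_s=1$ and thus $m_\beta=0$. In the weak case, the second integrand in \eqref{eq:Sigma} at $u=r=s$ equals
\[
  \theta p^s\{L(1-p^s)+syp^s\}\ge\theta Lp^s(1-p^s).
\]
Moreover, $a_{2s}/a_s\le\{1+L/(2s)\}^{-s}\le(1+L/2)^{-1}=1-2\eta$. With \eqref{eq:as} and \eqref{eq:gain}, we get
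\[
  \Sigma_\beta\le L\eta\theta a_s-\theta L(a_s-a_{2s})\le-L\eta\theta a_s.
\]
Since $0<m_\beta\le2a_s$, it follows that $1/\kappa_\beta=1/\kappa-\Sigma_\beta/m_\beta\ge1/\kappa+L\eta\theta/2$. As $\kappa L<1$, this implies $\kappa-\kappa_\beta>c_2\theta$ with $c_2=\kappa^2L\eta/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
Let $Y$ consist of the triples $(R_i,p_i,S_i)$, $i\le n$, together with the auxiliary uniform variables and the randomization of the procedure. Then $\widehat\MM$ is a function of $Y$. Let $P_\beta$ and $P_0$ be the laws of $Y$ corresponding to $F^\beta$ and $F^0$. Put
\[
  \cL_I=\prod_{i:\,R_i\le Mt_0}f_I(p_i,S_i),\qquad Z=D^{-s}\sum_{\alpha\in\cB}\cL_\alpha,
\]
so that $\mathrm dP_\beta/\mathrm dP_0=\cL_\beta$. Draw $\beta$ uniformly from $\cB$ and $Y$ from $P_\beta$. Given $Y$, let $\beta'$ be an independent draw from the posterior distribution $\Pi(\alpha)=D^{-s}\cL_\alpha/Z$.

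\emph{Step 1: correctness forces overlap.} Let $G$ be the set of $\alpha\in\cB$ such that $\widehat\MM(Y)$ satisfies \eqref{eq:correct} for $F^\alpha$. If $\alpha,\alpha'\in G$, then $\alpha'\notin\widehat\MM$, so $\alpha'\notin\MM_s(\kappa)$ under $F^\alpha$. Proposition~\ref{prop:model}(ii) then gives $|\alpha\cap\alpha'|>\omega s$. By Jensen's inequality,
\begin{equation}\label{eq:overlap}
  \pi^2=(\EE[\Pi(G)])^2\le\EE[\Pi(G)^2]\le\PP[|\beta\cap\beta'|>\omega s]
  =\EE\Bigl[\sum_{I\subset\beta,\ |I|>\omega s}T_I/Z\Bigr],
\end{equation}
where $T_I=D^{-s}\sum_{\alpha\in\cB:\,\alpha\cap\beta=I}\cL_\alpha$. The sum inside the last expectation is at most one.

\emph{Step 2: exceptional events.} The marginal law of $Y$ has density $Z$ with respect to $P_0$. Hence $\PP[Z\le D^{-\sigma/2}]\le D^{-\sigma/2}$. Next, fix $\beta$ and $I\subset\beta$ with $|I|=r>\omega s$. Since $\EE_{Q_p}[f_\beta f_I^h]=\EE_{Q_p}[f_I^{1+h}]$, condition \eqref{eq:infocond} yields
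\[
  \EE_{P_\beta}[\cL_I^h]=\{1+t_0\Psi_r(h)\}^n\le D^{(1-2\sigma)hr}.
\]
By Markov's inequality, $P_\beta[\cL_I>D^{(1-\sigma)r}]\le D^{-\sigma hr}$.

\emph{Step 3: the remaining contribution.} Under $P_\beta$, condition on $(R_i,p_i,S_i\cap\beta)_{i\le n}$. This determines $\cL_I$. The indices outside $\beta$ still belong to $S_i$ independently with probability $p_i$. If $\alpha\cap\beta=I$, the conditional expectation of $\cL_\alpha$ is therefore $\cL_I$. There are at most $D^{s-r}$ such $\alpha\in\cB$, so
\[
  \EE_{P_\beta}\bigl[T_I\un\{\cL_I\le D^{(1-\sigma)r}\}\bigr]\le D^{-r}D^{(1-\sigma)r}=D^{-\sigma r}.
\]
Bounding the sum in \eqref{eq:overlap} by one on the exceptional events, we obtain
\[
  \pi^2\le D^{-\sigma/2}+\sum_{\omega s<r\le s}\binom sr\bigl(D^{-\sigma hr}+D^{\sigma/2-\sigma r}\bigr).
\]
As $r\ge1$ and $h\le1$, both terms in the parentheses are at most $D^{-\sigma hr/2}$. Finally, $\binom sr\le(es/r)^r\le(e/\omega)^r$.
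\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
In the weak case, $\EE_{Q_p}[f_I^2]-1=\theta^2p^{2s-r}(1-p^r)\le\theta^2p^s$, and \eqref{eq:basic} applies.

In the full case, fix $p$ and write $q=p^s$, $\ell=-\log(1-q)$ and $K_r=\EE_{Q_p}[f_I\log f_I]$. We have $K_0=0$ and $K_s=\ell$. Under $f_\beta Q_p$, the indicators $\un\{j\in S\}$, $j\in\beta$, are exchangeable. By the chain rule, $K_{r+1}-K_r$ is the expected Kullback--Leibler divergence from the Bernoulli($p$) law of the conditional law of one indicator given $r$ others. By convexity of the divergence, this is nondecreasing in $r$. Hence $K_r\le(r/s)\ell$, which is a form of Han's inequality \cite[Chapter~4]{blm}.

Write $f=f_I$ and note that $0\le f\le1/(1-q)$. By Taylor's formula,
\[
  f^{1+h}\le f+hf\log f+\tfrac12h^2f(\log f)^2\max(f,1)^h.
\]
On $\{f\ge1\}$, we have $(\log f)^2f^h\le\ell^2(1-q)^{-L/2}$. On $\{f<1\}$, we have $f(\log f)^2\le(1-f)^2\le1-f$, and
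\[
  \EE_{Q_p}[(1-f)_+]=\EE_{Q_p}[(f-1)_+]\le q\,\EE_{Q_p}[f]=q.
\]
Therefore
\[
  \EE_{Q_p}[f^{1+h}]-1\le h(r/s)\ell+\tfrac12h^2\bigl\{q+\ell^2(1-q)^{-L/2}\bigr\}.
\]
Integrate with respect to $\nu$ and use \eqref{eq:integral}. For the first term,
\[
  L(L+1)\int_0^\infty\sum_{i\ge1}\frac{e^{-i\lambda}}{i}\,\lambda^{L-1}\ud\lambda=\Gamma(L+2)\zeta(L+1).
\]
For the second term, the integral in \eqref{eq:integral} is finite: the integrand is $O(\lambda^{L/2-1}\log^2\lambda)$ at zero and decays exponentially at infinity. The atom has mass $\eta s^{-L}$, and there $q\le1/(1+L/2)$. It contributes at most a constant times $\eta s^{-L}(hr/s+h^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
All constants in this proof depend on $\kappa$ only. If $\eps\le c_2$, use the weak case with $\eta=L/(2L+4)$, $\theta=\eps/c_2$ and $h=1$. Otherwise, use the full case with $\eta=1$ and $h=\min(1,L/2)$. In both cases, $\theta\le\eps/c_2$, and $\beta\notin\MM_s(\kappa-\eps)$ under $F^\beta$ by Proposition~\ref{prop:model}(iii). Lemma~\ref{lem:psi} and \eqref{eq:as} give $\Psi_r(h)\le C_3\eps^2a_s$. Since $nt_0\le2k$, condition \eqref{eq:infocond} holds with $\sigma=1/4$ as soon as
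\[
  4C_3k\eps^2a_s\le h\omega s\log D.
\]
Choose an integer $D_0\ge3$ such that, in both cases, the bound of Proposition~\ref{prop:info} is at most $1/100$ for $D\ge D_0$. If $d\ge D_0s$, then $s\log D\ge H/3$, and the result follows.

Now let $d_0:=2D_0\le d<D_0s$, and put $s'=\lfloor d/D_0\rfloor$. Then $2\le s'<s$ and $s'\ge d/(2D_0)$. If $\widehat\MM$ is correct for size $s$, then $\widehat\MM\cap\cA_{s'}$ is correct for size $s'$. We have $s'\log(ed/s')\ge H/(2D_0)$ because $H\le d$, and $a_{s'}\le\Gamma(L+2)(2D_0)^La_s$ by \eqref{eq:as}. The case already treated, applied to $s'$, gives the result with a smaller $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:n}]
For the upper bound, apply Theorem~\ref{thm:rate}(i) with $t=\min\{\kappa/10,(\eps a_s/200)^{1/\gamma}\}$. For the lower bound, Proposition~\ref{prop:model}(i) shows that the distributions in the preceding proof belong to $\cF(t,0)\cap\cF(\kappa/10,C_4\eps a_s)$, where $C_4$ depends on $\kappa$ only. They thus lie in the class of the corollary if $t=\min\{\kappa/10,(C_4\eps a_s)^{1/\gamma}\}$. Both choices of $t$ are of order $(\eps a_s)^{1/\gamma}$. Conclude by $n=k/t$ and \eqref{eq:as}.
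\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}(ii)]
Put $A=\Gamma(L+2)\zeta(L+1)$. For some fixed $\sigma\in(0,1/4)$, we eventually have $k\le(1-4\sigma)s^{L+1}\log(d/s)/A$. Use the full case. First fix $\eta$, and thereby $\omega$, and then fix $h\le\min(1,L/2)$, in such a way that $C_1\eta+C_1h/\omega\le\sigma A$. For $r>\omega s$, Lemma~\ref{lem:psi} gives
\[
  nt_0\Psi_r(h)\le\frac s{s-1}\,k\,hr\,s^{-L-1}(1+\sigma)A\le\frac s{s-1}(1-3\sigma)hr\log(d/s).
\]
As $s\to\infty$ and $\log(d/s)\sim\log D\to\infty$, condition \eqref{eq:infocond} eventually holds. By Proposition~\ref{prop:info}, $\pi\to0$ uniformly over all procedures.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
An instance of unique coverage is a list $E_1,\dots,E_W$ of nonempty subsets of a finite set $V$, each of size at most $B$. For $\alpha\subset V$, let $x(\alpha)$ and $z(\alpha)$ be the numbers of indices $i$ for which $|E_i\cap\alpha|$ equals one and zero, respectively. Put $\OPT=\max_\alpha x(\alpha)$. Guruswami and Lee \cite{guruswami} prove that, for some absolute $c>0$ and every large fixed $B$, it is NP-hard to approximate $\OPT$ within a factor $c\log B$. Selecting each element independently with probability $1/B$ shows that $\OPT\ge W/(3B)$.

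Put $L_0=1/\kappa_0-1$. Fix integers $J\ge1$ and $r\ge3$ with $2\{(1+1/J)^2-1\}\le L$ and $r>6BL_0J$. For an integer $A\ge JW$, form a list consisting of $A$ copies of $V$ and the sets $V\setminus E_1,\dots,V\setminus E_W$. Index the columns of a matrix by $r$ disjoint copies of $V$. For each $r$-tuple of entries of the list, include a row whose part in the $l$th copy is the indicator of the $l$th entry. Then add rows containing a single one until all column sums equal $k'=(A+W)^r$.

For a pair $\alpha$, we have $N_\alpha\ge k'(1+1/J)^{-2}$ and $N'_\alpha=2k'-N_\alpha$. Hence $1/\widehat\kappa_\alpha-1\le L$. If $|\alpha|\ge3$, the added rows contribute to neither count in \eqref{eq:counts}. Writing $\alpha_l$ for the part of $\alpha$ in the $l$th copy, the product structure gives
\[
  \frac1{\widehat\kappa_\alpha}-1=\frac{N'_\alpha-N_\alpha}{N_\alpha}=\sum_{l=1}^r\frac{x(\alpha_l)}{A+z(\alpha_l)}.
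\]
Each denominator lies in $[A,2A]$. So case (a) holds if $r\,\OPT\le LA$. Taking an optimal set in every copy shows that case (b) holds if $r\,\OPT>2L_0A$.

Run a putative algorithm for $A=JW,2JW,4JW,\dots$ By the choice of $r$, it answers (b) at the first value. It answers (a) at the latest when $LA\ge rW$, so all the matrices have polynomial size. At the first $A$ for which it answers (a),
\[
  LA/2<r\,\OPT\le2L_0A.
\]
This approximates $\OPT$ within the factor $4L_0/L$, which does not depend on $B$. Taking $B$ large, we obtain $\mathrm P=\mathrm{NP}$.
\end{proof}

\section{CLEF with a minimum count}\label{app:algo}

The search below is that of \cite{cs,css}. Only the condition on $N_\alpha$ and the bound on the size have been added.

\medskip\noindent
\textbf{Input:} the sample, the numbers $k$, $s$, $\kappa$, and the parameters $\xi$, $\kappa'$, $\phi$.
\begin{enumerate}
\item Compute the sets $\widehat S_i$ with $k'=\lfloor(1-2\xi)k\rfloor$. Let $\mathcal C_1$ be the collection of all singletons.
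\item For $u=2,\dots,s$, let $\mathcal C_u$ consist of the groups $\alpha$ of size $u$ such that $\alpha\setminus j\in\mathcal C_{u-1}$ for all $j\in\alpha$, $\widehat\kappa_\alpha\ge\kappa'$ and $N_\alpha\ge\phi ka_s$.
\end{enumerate}
\textbf{Output:} $\widehat\MM(\xi,\kappa',\phi)=\mathcal C_2\cup\dots\cup\mathcal C_s$.

\begin{thebibliography}{99}\small

\bibitem{achlioptas}
Achlioptas, D., Coja-Oghlan, A.: Algorithmic barriers from phase transitions. In: 49th IEEE Symposium on Foundations of Computer Science (2008)

\bibitem{apriori}
Agrawal, R., Srikant, R.: Fast algorithms for mining association rules. In: 20th International Conference on Very Large Data Bases (1994)

\bibitem{blm}
Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)

\bibitem{boulin}
Boulin, A., Di Bernardino, E., Lalo\"e, T., Toulemonde, G.: High-dimensional variable clustering based on maxima of a weakly dependent random process. arXiv:2302.00934

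\bibitem{butsch}
Butsch, L., Fasen-Hartmann, V.: Statistical inference for extremal directions in high-dimensional spaces. arXiv:2603.26618 (2026)

\bibitem{cs}
Chiapino, M., Sabourin, A.: Feature clustering for extreme events analysis, with application to extreme stream-flow data. In: New Frontiers in Mining Complex Patterns. Springer (2017)

\bibitem{css}
Chiapino, M., Sabourin, A., Segers, J.: Identifying groups of variables with the potential of being large simultaneously. Extremes 22 (2019). arXiv:1802.09977

\bibitem{coja}
Coja-Oghlan, A., Gebhard, O., Hahn-Klimroth, M., Wein, A.S., Zadik, I.: Statistical and computational phase transitions in group testing. In: Conference on Learning Theory (2022)

\bibitem{drees}
Drees, H., Huang, X.: Best attainable rates of convergence for estimators of the stable tail dependence function. J. Multivariate Anal. 64 (1998)

\bibitem{goix15}
Goix, N., Sabourin, A., Cl\'emen\c{c}on, S.: Learning the dependence structure of rare events: a non-asymptotic study. In: Conference on Learning Theory (2015)

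\bibitem{goix17}
Goix, N., Sabourin, A., Cl\'emen\c{c}on, S.: Sparse representation of multivariate extremes with applications to anomaly detection. J. Multivariate Anal. 161 (2017)

\bibitem{guruswami}
Guruswami, V., Lee, E.: Nearly optimal NP-hardness of unique coverage. SIAM J. Comput. 46 (2017). ECCC report TR15-155

\bibitem{janssen}
Jan{\ss}en, A., Neblung, S., Stoev, S.: Tail-dependence, exceedance sets, and metric embeddings. Extremes 26 (2023). arXiv:2212.01044

\bibitem{meyer}
Meyer, N., Wintenberger, O.: Multivariate sparse clustering for extremes. J. Amer. Statist. Assoc. 119 (2024). arXiv:2007.11848

\bibitem{mourahib}
Mourahib, A., Engelke, S., Segers, J.: Not everything breaks at once: graphical models for multivariate tails with multiple extreme directions. arXiv:2612.36942 (2026)

\bibitem{nileswed}
Niles-Weed, J., Zadik, I.: It was ``all'' for ``nothing'': sharp phase transitions for noiseless discrete channels. In: Conference on Learning Theory (2021)

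\bibitem{simpson}
Simpson, E.S., Wadsworth, J.L., Tawn, J.A.: Determining the dependence structure of multivariate extremes. Biometrika 107 (2020)

\bibitem{strokorb}
Strokorb, K., Schlather, M.: An exceptional max-stable process fully parameterized by its extremal coefficients. Bernoulli 21 (2015)

\bibitem{truong}
Truong, L.V., Aldridge, M., Scarlett, J.: On the all-or-nothing behavior of Bernoulli group testing. IEEE J. Sel. Areas Inf. Theory 1 (2020)

\end{thebibliography}
\end{document}
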